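\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb}

\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Yall}{\bY_{1:m}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Un}{\mathcal{U}}
\newcommand{\UG}{\mathcal{U}^{\mathrm{G}}}
\newcommand{\IG}{I^{\mathrm{G}}}
\newcommand{\LG}{L^{\mathrm{G}}}
\newcommand{\RMMI}{R_{\mathrm{MMI}}}
\newcommand{\trans}{^{\mathrm{T}}}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\arcsinh}{arcsinh}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\stm}[1]{\par\medskip\noindent\textbf{#1.}}
\newcommand{\prf}{\par\medskip\underline{Proof:} }
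\newcommand{\QED}{QED.\par\medskip}

\title{Sharp error bounds for Gaussian partial information decompositions of non-Gaussian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent A partial information decomposition (PID) divides the information that two sources carry about a target into redundant, unique and synergistic parts. Barrett showed that, on a jointly Gaussian system with a univariate target, every non-negative PID whose redundancy depends only on the source--target marginals is the minimum mutual information (MMI) PID. This formula and its multivariate successors are routinely applied to data that are not Gaussian. Here we determine how large the resulting error can be. We assume only finite second moments, a non-singular target covariance, and finite conditional differential entropy of each source given the target. Let $\eps$ bound the mean Kullback--Leibler divergence of each source's conditional distribution from its linear-Gaussian fit. We show that: (i) for a univariate target, each component of every such PID lies within $\arccosh(e^{\eps})$ nats of its MMI value; (ii) for a univariate target, the worst case at given correlations and given non-Gaussianities has a closed form; (iii) for a $d$-dimensional target, unique information exceeds its Gaussian formula by at most $d\arccosh(e^{\eps/d})$, and a corresponding bound holds for the union information of any number of sources. These bounds do not involve the dimensions of the sources, and none of them can be improved. The worst cases arise when non-Gaussianity conceals additional Gaussian dimensions of the target.
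\end{abstract}

\section{Introduction}

Mutual information measures how much two `source' variables $\bY$ and $\bZ$ reveal about a `target' variable $\bX$, but it does not say how this information is shared between them. A partial information decomposition (PID) \cite{WB} supplies a redundancy $R$, a synergy $S$ and two unique informations $U$, all non-negative, such that
\begin{align}
I(\bX;\bY,\bZ)&=U(\bX;\bY|\bZ)+U(\bX;\bZ|\bY)+R(\bX;\bY,\bZ)+S(\bX;\bY,\bZ)\,,\label{eq:pid1}\\
I(\bX;\bY)&=U(\bX;\bY|\bZ)+R(\bX;\bY,\bZ)\,,\label{eq:pid2}\\
I(\bX;\bZ)&=U(\bX;\bZ|\bY)+R(\bX;\bY,\bZ)\,.\label{eq:pid3}
\end{align}
One degree of freedom remains, and there are many proposals for fixing it. In several of them \cite{WB,Harder,GK,BROJA} the redundancy is a function of the distributions of $(\bX,\bY)$ and $(\bX,\bZ)$ alone. We call such PIDs `admissible'. Barrett \cite{Barrett} proved that on a jointly Gaussian system with a univariate target, all admissible PIDs agree with the minimum mutual information (MMI) PID, for which
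\begin{equation}
\RMMI(X;\bY,\bZ):=\min\{I(X;\bY),I(X;\bZ)\}\,.
\end{equation}
He suggested that this formula could also be used on approximately Gaussian data.

The Gaussian theory has since been extended to multivariate targets. Venkatesh and Schamberg \cite{VS} gave a matrix condition under which the MMI formula survives. For the `BROJA' PID of Refs.~\cite{GK,BROJA}, Venkatesh et al.~\cite{V23} restricted the defining optimisation to Gaussian distributions, and Zhao et al.~\cite{Zhao} showed that nothing is lost by doing so. Kolchinsky \cite{Kol} and Sheelo et al.~\cite{SGP} then solved the optimisation in closed form, and Kolchinsky also treated any number of sources. Exact results are known too for particular non-Gaussian families: stable and convolution-closed systems, with an upper bound for some related systems \cite{GM}; Gaussian copulas \cite{VRM}; and systems with Gaussian posteriors of constant covariance \cite{Kol}. These results do not say how far the formulae can fail for a general distribution that is merely close to Gaussian. Nor do continuity theorems for finite alphabets \cite{Rauh22}.

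Here we answer that question. Let $\eps$ bound the non-Gaussianity of each source given the target, measured by Kullback--Leibler divergence. Our key result is that, for a univariate target and under the finiteness assumptions of Section~\ref{sec:prelims}, every admissible PID satisfies
\begin{equation}
0\leq \RMMI-R\leq\arccosh(e^{\eps})\,,\label{eq:headline}
\end{equation}
and that for each $\eps$ the right-hand side is the smallest possible. Barrett's theorem is contained in the case $\eps=0$. For small $\eps$ the bound is close to $\sqrt{2\eps}$, so the error can be much larger than the divergence that causes it.

We begin (Section~\ref{sec:hidden}) by constructing nearly Gaussian systems on which the MMI formula performs badly. In Section~\ref{sec:main} we prove that no system is worse. For a univariate target this gives the exact worst case at every pair of correlations and non-Gaussianities, from which \eqref{eq:headline} follows. We then obtain sharp error bounds for the union information formulae of Refs.~\cite{Kol,SGP}, for any target dimension and any number of sources. Those formulae are recovered when the divergences vanish. Section~\ref{sec:dyn} applies the bounds to time-series, and Section~\ref{sec:disc} discusses their use and limitations.

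\section{Notation and preliminaries}\label{sec:prelims}

Logarithms are natural, $H$ is differential entropy, $\Phi$ is the standard Gaussian distribution function, and $\oplus$ denotes concatenation. Superscripts label the components of a vector, and $\preceq$ is the positive semidefinite order. We write $\Sigma(\bX)$ and $\Sigma(\bX,\bY)$ for covariance and cross-covariance, and
\begin{equation}
\Sigma(\bY|\bX):=\Sigma(\bY)-\Sigma(\bY,\bX)\Sigma(\bX)^{-1}\Sigma(\bX,\bY)
\end{equation}
for the covariance of the linear regression residual.

A `system' consists of a target $\bX$ of dimension $d$ and sources $\bY_1,\dots,\bY_m$ of dimensions $n_1,\dots,n_m$, where $m\geq2$. We put $\Yall:=\bY_1\oplus\dots\oplus\bY_m$. When $m=2$ we also call the sources $\bY$ and $\bZ$, and use the subscripts $Y$ and $Z$. A system is `regular' if all second moments are finite, $\Sigma(\bX)$ is non-singular, and each source has a conditional density with $H(\bY_i|\bX)>-\infty$. The target need not have a density.

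The divergence of a vector $\bV$ from the Gaussian with the same mean and (non-singular) covariance is
\begin{equation}
J(\bV):=\tfrac12\log\det[2\pi e\,\Sigma(\bV)]-H(\bV)\in[0,\infty]\,.
\end{equation}
By data processing, $J$ cannot increase when components are deleted. The `non-Gaussianity' of source $i$ is
\begin{equation}
\eps_i:=\tfrac12\log\det[2\pi e\,\Sigma(\bY_i|\bX)]-H(\bY_i|\bX)\,.
\end{equation}
This is the mean divergence of the distribution of $\bY_i$ given $\bX$ from the fitted linear-Gaussian model. It registers non-linear dependence as well as non-Gaussian noise. It is at most the divergence of the pair,
\begin{equation}
D_i:=J(\bX\oplus\bY_i)=J(\bX)+\eps_i\,.
\end{equation}
Invertible affine maps of the individual variables preserve these quantities. They bring any regular system to the `standard form', in which all means vanish and
\begin{equation}
\bY_i=A_i\bX+\bE_i\,,\qquad\Sigma(\bX)=I_d\,,\quad\Sigma(\bE_i)=I_{n_i}\,,\quad\Sigma(\bE_i,\bX)=0\,.
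\end{equation}
We write $A$ for the matrices $A_i$ stacked vertically. The Gaussian formula for mutual information is $\IG_i:=\frac12\log\det(I_d+A_i\trans A_i)$, and
\begin{equation}
I(\bX;\bY_i)=\IG_i+\eps_i-J(\bY_i)\,,\label{eq:MI}
\end{equation}
with every term finite.

A `coupling' of a system is a joint distribution of $(\bX,\Yall)$ under which each pair $(\bX,\bY_i)$ keeps its distribution. The union information \cite{GK,BROJA} and the information excluded from source $k$ \cite{Kol} are
\begin{equation}
\Un:=\inf_{\text{couplings}}I(\bX;\Yall)\,,\qquad L_k:=\Un-I(\bX;\bY_k)\,.
\end{equation}
The BROJA PID is given by $U(\bX;\bY|\bZ)=L_Z$ and $U(\bX;\bZ|\bY)=L_Y$. From \eqref{eq:MI},
\begin{equation}
L_k=\Un+J(\bY_k)-\IG_k-\eps_k\,.\label{eq:L}
\end{equation}

Let $\Pi(N_1,\dots,N_m)$ be the convex set of positive definite matrices with diagonal blocks $N_1,\dots,N_m$, and let $\mathcal{K}:=\Pi(I_{n_1},\dots,I_{n_m})$. For $C\succeq0$ and $N\succ0$ put
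\begin{equation}
F(C,N):=\frac12\log\frac{\det(C+N)}{\det N}=\frac12\int_0^1\tr\left[C(N+sC)^{-1}\right]\mathrm{d}s\,.
\end{equation}
The first expression shows that $F$ is concave in $C$. The second shows that it is convex in $N$, because matrix inversion is convex (see also \cite{DC}).

Besides textbook facts, we use three published results.
\begin{itemize}
\item[(a)] Talagrand's inequality in one dimension \cite{Tal}. Let $V$ have a density and finite variance, and let $\Gamma$ be a standard Gaussian that is a non-decreasing function of $V$. Then for all $s>0$,
\begin{equation}
\Ex(V-s\Gamma)^2\leq2s^2D_{\mathrm{KL}}\left[P_V\,\|\,\mathcal{N}(0,s^2)\right]=\Ex V^2+2s^2\left[\tfrac12\log(2\pi s^2)-H(V)\right].\label{eq:tal}
\end{equation}
\item[(b)] Kullback--Leibler divergence, and hence mutual information, is lower semicontinuous under convergence in distribution \cite{Posner}.
\item[(c)] The minimax theorem \cite{Sion}. If a continuous function $f(u,v)$ is concave in $u$ on a compact convex set and convex in $v$ on a convex set, then $\inf_v\max_uf=\max_u\inf_vf$.
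\end{itemize}

\section{Non-Gaussianity can conceal extra dimensions of the target}\label{sec:hidden}

In this section we construct the systems that will turn out to be extremal. We first record the maximum entropy argument of Zhao et al.~\cite{Zhao} in the form that we need.

\stm{Lemma 1} Let the target $\bT$ have identity covariance, and let the sources be $\bY_i=B_i\bT+\bE_i$, where $\Sigma(\bE_i,\bT)=0$ and $\Sigma(\bE_i)=N_i\succ0$. With $B$ the stacked matrix,
\begin{equation}
\Un\geq\inf_{N\in\Pi(N_1,\dots,N_m)}F(BB\trans,N)-J(\bT)\,.
\end{equation}
Equality holds if every pair $(\bT,\bY_i)$ is Gaussian.

\prf We may assume $J(\bT)<\infty$. Take any coupling and any $s\in(0,1)$. Put $\bV=\sqrt{s}\,\Yall+\sqrt{1-s}\,\bxi$, where $\bxi$ is an independent Gaussian with covariance $\diag(N_1,\dots,N_m)$. Then $N:=\Sigma(\bV|\bT)$ lies in $\Pi(N_1,\dots,N_m)$. Data processing and the maximum entropy bound on $H(\bT|\bV)$ give
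\begin{equation}
I(\bT;\Yall)\geq H(\bT)-\tfrac12\log\det[2\pi e\,\Sigma(\bT|\bV)]=F(sBB\trans,N)-J(\bT)\,.
\end{equation}
By concavity $F(sBB\trans,N)\geq sF(BB\trans,N)$. Bound the last factor by its infimum and let $s\to1$. For Gaussian pairs, each value $F(BB\trans,N)$ is achieved by drawing the residuals from $\mathcal{N}(0,N)$ independently of $\bT$. \QED

Fix the matrices $A_i$ and numbers $\eps_i\geq0$. Let $\mathcal{D}$ be the set of matrices $\Delta\succeq0$ whose $n_i\times n_i$ diagonal blocks satisfy
\begin{equation}
N_i:=I_{n_i}-\Delta_{ii}\succ0\,,\qquad\det N_i=e^{-2\eps_i}\,.\label{eq:calD}
\end{equation}
For $\Delta\in\mathcal{D}$ consider the sources
\begin{equation}
\bY_i=A_i\bX+\bW_i+\bxi_i\,,\label{eq:hidden}
\end{equation}
where $\bX\sim\mathcal{N}(0,I_d)$, $\bW=\bW_1\oplus\dots\oplus\bW_m\sim\mathcal{N}(0,\Delta)$ and $\bxi_i\sim\mathcal{N}(0,N_i)$ are independent. By Lemma~1, their union information about the \emph{enlarged} target $\bX\oplus\bW$ is
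\begin{equation}
\Un^*(A,\Delta):=\inf_{N\in\Pi(N_1,\dots,N_m)}F(AA\trans+\Delta,N)\,.
\end{equation}
(If $\Delta$ is singular, use coordinates on its range.) The extra dimensions $\bW$ can be stored in the fine digits of $\bX$, as follows.

\stm{Lemma 2} For each $\Delta\in\mathcal{D}$ there is a sequence of regular systems in standard form, with a $d$-dimensional Gaussian target, regression matrices $A_i$ and non-Gaussianities exactly $\eps_i$, along which
\begin{equation}
\liminf\Un\geq\Un^*(A,\Delta)\,,\qquad\liminf L_k\geq\Un^*(A,\Delta)-\IG_k-\eps_k\quad\text{for all }k\,.
\end{equation}

\prf Let $f$ be a Borel map that carries the uniform distribution on $[0,1)$ to $\mathcal{N}(0,\Delta)$. The variable $V=2\Phi(|X^1|)-1$ is uniform. For $\nu=1,2,\dots$ define the sources by \eqref{eq:hidden}, with $\bW$ replaced by
\begin{equation}
\bW^{(\nu)}:=f\left(\nu V-\lfloor\nu V\rfloor\right)\,.
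\end{equation}
This vector has distribution $\mathcal{N}(0,\Delta)$. It is an even function of $\bX$, so it is uncorrelated with $\bX$. The system is therefore in standard form. Also $H(\bY_i|\bX)=H(\bxi_i)$, so by \eqref{eq:calD} its non-Gaussianities are $\eps_i$.

The vector $\bW^{(\nu)}$ is independent of $(\lfloor\nu V\rfloor,\operatorname{sign}X^1,X^2,\dots,X^d)$, and $\bX$ is the almost sure limit of functions of these variables. Hence $(\bX,\bW^{(\nu)})$ converges in distribution to the independent pair $(\bX,\bW)$.

For each $\nu$ choose a coupling whose mutual information is within $1/\nu$ of the infimum. The distributions of $(\bX,\bW^{(\nu)},\Yall)$ have bounded second moments, so a subsequence that realises $\liminf\Un$ has a convergent further subsequence. The limit is a coupling of the Gaussian system \eqref{eq:hidden} with target $\bX\oplus\bW$. Since $I(\bX;\Yall)=I(\bX\oplus\bW^{(\nu)};\Yall)$, fact (b) gives the first inequality. The second follows from \eqref{eq:L} and $J\geq0$. \QED

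We now evaluate this construction for three univariate variables. Given correlations $a,c\in[0,1)$ and non-Gaussianities $\eps_Y,\eps_Z$, define
\begin{equation}
\begin{gathered}
\sigma_Y:=e^{-\eps_Y}\sqrt{1-a^2}\,,\qquad\delta_Y:=\sqrt{1-a^2-\sigma_Y^2}\,,\\
\sigma_Z:=e^{-\eps_Z}\sqrt{1-c^2}\,,\qquad\delta_Z:=\sqrt{1-c^2-\sigma_Z^2}\,,\\
w:=\sigma_Y\sigma_Z\,,\qquad q:=\max\{0,\,ac-\delta_Y\delta_Z\}\,,\\
\ell:=\log\frac{\sigma_Z}{\sigma_Y}\,,\qquad t:=\arccosh\frac{1+w^2-q^2}{2w}\,.
\end{gathered}\label{eq:params}
\end{equation}
By Cauchy--Schwarz $q+w\leq ac+\sigma_Y\sigma_Z\leq1$, so $t$ is well defined. Take
\begin{equation}
Y=aX+W_Y+\sigma_Y\xi_Y\,,\qquad Z=cX+W_Z+\sigma_Z\xi_Z\,,
\end{equation}
where the $\xi$'s have unit variance, and $W_Y$ and $W_Z$ have variances $\delta_Y^2$ and $\delta_Z^2$ and covariance $q-ac$. This is allowed because $|q-ac|\leq\delta_Y\delta_Z$. It is the system \eqref{eq:hidden} with the sources rescaled to unit variance, which does not alter $F$. Writing $\rho$ for the correlation of the $\xi$'s, we find
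\begin{equation}
\Un^*=\inf_{|\rho|<1}\frac12\log\frac{1-(q+\rho w)^2}{w^2(1-\rho^2)}=\frac12(t-\log w)\,,\label{eq:scalar}
\end{equation}
and the infimum is the same over $0\leq\rho<1$.

To check this, suppose $w<1$ (if $w=1$ then $q=0$ and everything vanishes). The number $\mu=we^t\geq w$ satisfies $(\mu-w^2)(1-q^2-\mu)=q^2w^2$. Therefore
\begin{equation}
\frac{1-(q+\rho w)^2}{1-\rho^2}=\mu+(\mu-w^2)\frac{(\rho-\rho_0)^2}{1-\rho^2}\,,\qquad\rho_0:=\frac{qw}{\mu-w^2}\,.
\end{equation}
Here $0\leq\rho_0\leq q/(1-w)\leq1$, and the last term tends to zero as $\rho\to\rho_0$. This proves \eqref{eq:scalar}.

Since $\IG_Y+\eps_Y=-\log\sigma_Y$, and likewise for $Z$, Lemma~2 provides systems with a univariate target along which
\begin{equation}
\liminf L_Z\geq\tfrac12(t+\ell)\,,\qquad\liminf L_Y\geq\tfrac12(t-\ell)\,.\label{eq:lower}
\end{equation}
Expanding $(1-\sigma_Y^2)(1-\sigma_Z^2)$ gives a second expression for $t$:
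\begin{equation}
\cosh t=\cosh\ell+\frac{\Omega}{2w}\,,\qquad\Omega:=(a^2+\delta_Y^2)(c^2+\delta_Z^2)-q^2\,.\label{eq:Omega}
\end{equation}
When $q>0$ we have $\Omega=(a\delta_Z+c\delta_Y)^2$. If in addition $a=c$ and $\eps_Y=\eps_Z=\eps$, both bounds in \eqref{eq:lower} equal
\begin{equation}
\tfrac12t=\arcsinh\left(a\sqrt{e^{2\eps}-1}\right)\,.\label{eq:sym}
\end{equation}
For $a=0.9$ and $\eps=0.001$, \emph{each} source can thus hold $0.04$ nats of unique information, forty times its divergence from Gaussianity. The MMI PID would assign one of them none.

\section{Partial information decomposition on non-Gaussian systems}\label{sec:main}

In this section we recall the Gaussian formulae, construct a family of couplings for an arbitrary regular system, and use it to show that the examples above are the worst possible.

\subsection{Previously obtained formulae}

We take an admissible PID to be defined on all couplings of the system that have finite $I(\bX;\bY,\bZ)$. Its unique informations are the same on all of them. As $S\geq0$, Eqs.~\eqref{eq:pid1}--\eqref{eq:pid3} give
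\begin{equation}
U(\bX;\bY|\bZ)\leq L_Z\,,\qquad U(\bX;\bZ|\bY)\leq L_Y\,.\label{eq:adm}
\end{equation}
This is the argument of Lemma~3 in \cite{BROJA}. The BROJA PID is admissible and gives equality. The same equations show that all four components of a PID differ from their MMI values by the same absolute amount,
\begin{equation}
\RMMI-R=\min\{U(\bX;\bY|\bZ),\,U(\bX;\bZ|\bY)\}\,.\label{eq:gap}
\end{equation}

For any regular system in standard form, define
\begin{equation}
\UG:=\inf\left\{\tfrac12\log\det(I_d+B^2):\ B\succeq0,\ B^2\succeq A_i\trans A_i\text{ for all }i\right\}\label{eq:UG}
\end{equation}
and $\LG_k:=\UG-\IG_k$. These depend only on covariances. Kolchinsky \cite{Kol} proved that $\Un=\UG$ when every source--target pair is Gaussian. For $d=1$ one has $\UG=\max_i\IG_i$. For two sources \cite{Kol,SGP},
\begin{equation}
\LG_Z=\frac12\sum_{j=1}^d\max\{0,\log\lambda_j\}\,,\label{eq:eigen}
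\end{equation}
where the $\lambda_j$ are the eigenvalues of $\Sigma(\bX|\bY)^{-1}\Sigma(\bX|\bZ)$. Our proofs use only the definition \eqref{eq:UG}.

\subsection{A family of couplings}

In the Gaussian case one couples the sources by correlating their noises. In general we first attach a Gaussian vector to each source, using the Rosenblatt transformation \cite{Ros}, and correlate these vectors instead. That entropy controls the correlation obtainable at a given cost in mutual information is known from Bai, Wu and \"Ozg\"ur \cite{BWO} and from the Gaussian comparison inequalities of Aras and Courtade \cite{AC}. We need a conditional version that also keeps track of the remaining covariance.

\stm{Lemma 3} For a regular system in standard form there are lower triangular matrices $M_i$, with diagonal entries in $(0,1]$ and $\det M_i=e^{-\eps_i}$, that have the following property. For each $K\in\mathcal{K}$ there is a coupling, defined jointly with a vector $\bG=\bG_1\oplus\dots\oplus\bG_m\sim\mathcal{N}(0,K)$ independent of $\bX$, such that
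\begin{equation}
\bY_i=A_i\bX+M_i\bG_i+\bW_i\,,\qquad\Sigma(\bW_i)=I_{n_i}-M_iM_i\trans\,,\label{eq:rep}
\end{equation}
each $\bW_i$ is uncorrelated with $\bX$ and with $\bG$, and for every $k$
\begin{equation}
I(\bX;\Yall)+J(\bY_k)\leq\frac12\log\frac{\det\Sigma(\Yall)}{\det K}+\sum_{i=1}^m\eps_i\,.\label{eq:coupling}
\end{equation}

\prf Consider first one source, and omit its index. Let $\mathcal{P}_j=(\bX,E^1,\dots,E^{j-1})$ and
\begin{equation}
s_j:=\exp\left[H(E^j|\mathcal{P}_j)-\tfrac12\log(2\pi e)\right]\,.
\end{equation}
Each $E^j$ has unit variance, so $s_j\leq1$. By the chain rule $\prod_js_j=e^{-\eps}$, so $s_j>0$.

Evaluate the conditional distribution function of $E^j$ given $\mathcal{P}_j$ at $E^j$, and apply $\Phi^{-1}$. The result $\Gamma^j$ is standard Gaussian, is independent of $\mathcal{P}_j$, and is a function of $(\mathcal{P}_j,E^j)$. Consequently $\bX,\Gamma^1,\Gamma^2,\dots$ are independent, and $\Ex[E^l\Gamma^j]=0$ for $l<j$. Apply \eqref{eq:tal} conditionally on $\mathcal{P}_j$, with $s=s_j$, and average. This gives
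\begin{equation}
1+s_j^2-2s_j\Ex[E^j\Gamma^j]\leq1-s_j^2\,,\qquad\text{i.e.}\qquad\Ex[E^j\Gamma^j]\geq s_j\,.
\end{equation}
Put $\gamma_j=s_j/\Ex[E^j\Gamma^j]\in(0,1]$ and $G^j=\gamma_j\Gamma^j+(1-\gamma_j^2)^{1/2}\xi^j$, where the $\xi^j$ are new independent standard Gaussians. Then $\bG$ is standard Gaussian and independent of $\bX$. The matrix $M:=\Sigma(\bE,\bG)$ is lower triangular with diagonal entries $s_j$. The vector $\bW:=\bE-M\bG$ is uncorrelated with $\bX$ and $\bG$, and has covariance $I-MM\trans$.

We now have a distribution of $(\bX,\bG_i,\bY_i)$ for each $i$. Given $K$, draw $\bX$ and $\bG\sim\mathcal{N}(0,K)$ independently. Then draw the $\bY_i$ independently, each from its conditional distribution given $(\bX,\bG_i)$. Every triple $(\bX,\bG_i,\bY_i)$ keeps its distribution, so this is a coupling and \eqref{eq:rep} holds. For $j\neq i$ the vector $\bG_j-K_{ji}\bG_i$ is independent of $(\bX,\bG_i,\bY_i)$. Hence $\bW_i$ is also uncorrelated with $\bG_j$.

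Given $\bX$, the joint distribution of the sources and the product of their marginals are the images of $\mathcal{N}(0,K)$ and $\mathcal{N}(0,I)$ under the same channel. By data processing their divergence is at most $-\frac12\log\det K$. With $n=\sum_in_i$, it follows that
\begin{equation}
H(\Yall|\bX)\geq\sum_iH(\bY_i|\bX)+\tfrac12\log\det K=\tfrac n2\log(2\pi e)-\sum_i\eps_i+\tfrac12\log\det K\,.
\end{equation}
Since $J(\Yall)\geq J(\bY_k)$, we also have
\begin{equation}
H(\Yall)\leq\tfrac n2\log(2\pi e)+\tfrac12\log\det\Sigma(\Yall)-J(\bY_k)\,.
\end{equation}
Subtracting gives \eqref{eq:coupling}. \QED

\subsection{The error of the MMI PID for a univariate target}

We can now derive the key result.

\stm{Result 1} Let $(X,\bY,\bZ)$ be a regular system with $X$ univariate and sources of any dimensions. Let $a,c\in[0,1)$ be the multiple correlation coefficients, given by $a^2=1-\Sigma(X|\bY)/\Sigma(X)$ and $c^2=1-\Sigma(X|\bZ)/\Sigma(X)$. Define $t$ and $\ell$ by \eqref{eq:params}, and let $\eps=\max\{\eps_Y,\eps_Z\}$. Then every admissible PID satisfies
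\begin{gather}
U(X;\bY|\bZ)\leq\tfrac12(t+\ell)\,,\qquad U(X;\bZ|\bY)\leq\tfrac12(t-\ell)\,,\label{eq:R1a}\\
0\leq\RMMI-R\leq\tfrac12(t-|\ell|)\leq\arccosh(e^{\eps})\,.\label{eq:R1b}
\end{gather}
For the BROJA PID, the three bounds involving $t$ are the suprema over all regular systems with the given $a$, $c$, $\eps_Y$, $\eps_Z$ and source dimensions. The last bound is the supremum when only $\eps$ is given. These suprema are unchanged if $X$ is required to be Gaussian.

\prf Pass to standard form, and rotate each source so that only the first entry of its regression vector can be non-zero. These entries may be taken to be $a/\sqrt{1-a^2}$ and $c/\sqrt{1-c^2}$. In Lemma~3, let the first components of $\bG_Y$ and $\bG_Z$ have correlation $\rho\in[0,1)$, and let all other correlations vanish. Then $\det K=1-\rho^2$.

The variable $\sqrt{1-a^2}\,Y^1$ has unit variance. As $M_Y$ is lower triangular, \eqref{eq:rep} gives
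\begin{equation}
\sqrt{1-a^2}\,Y^1=aX+\tau_YG_Y^1+\sqrt{1-a^2}\,W_Y^1\,,\qquad\tau_Y:=\sqrt{1-a^2}\,(M_Y)_{11}\,.
\end{equation}
We have $(M_Y)_{11}\geq\det M_Y=e^{-\eps_Y}$, so $\tau_Y\geq\sigma_Y$. The last term therefore has variance $1-a^2-\tau_Y^2\leq\delta_Y^2$. The same holds for $Z^1$. By Cauchy--Schwarz, the correlation $r$ of $Y^1$ and $Z^1$ satisfies
\begin{equation}
r\geq ac+\rho w-\delta_Y\delta_Z\,.
\end{equation}
All other components of the sources have unit variance. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality), so
\begin{equation}
\det\Sigma(\bY\oplus\bZ)\leq\frac{1-r^2}{(1-a^2)(1-c^2)}\,.
\end{equation}
Hence \eqref{eq:coupling} gives
\begin{equation}
\Un+\max\{J(\bY),J(\bZ)\}\leq\frac12\log\frac{1-r^2}{w^2(1-\rho^2)}\,.
\end{equation}
If $q>0$ then $r\geq q+\rho w>0$, and by \eqref{eq:scalar} the left-hand side is at most $\frac12(t-\log w)$. If $q=0$ then $t=-\log w$, and the choice $\rho=0$ gives the same bound. By \eqref{eq:L},
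\begin{equation}
L_Z\leq\tfrac12(t-\log w)+\log\sigma_Z=\tfrac12(t+\ell)\,,
\end{equation}
and likewise $L_Y\leq\frac12(t-\ell)$. With \eqref{eq:adm} and \eqref{eq:gap}, this proves \eqref{eq:R1a} and all of \eqref{eq:R1b} except its last inequality.

For that inequality we claim that $\Omega\leq(\delta_Y+\delta_Z)^2$. If $q>0$, this holds because $\Omega=(a\delta_Z+c\delta_Y)^2$. If $q=0$, then $ac\leq\delta_Y\delta_Z$ and
\begin{equation}
\Omega=a^2c^2+a^2\delta_Z^2+\delta_Y^2(c^2+\delta_Z^2)\leq\delta_Y\delta_Z+\delta_Z^2+\delta_Y^2\,.
\end{equation}
Now $\delta_Y^2\leq(e^{2\eps}-1)\sigma_Y^2$, similarly for $Z$, and $(\sigma_Y+\sigma_Z)^2=2w(1+\cosh\ell)$. So \eqref{eq:Omega} gives $1+\cosh t\leq e^{2\eps}(1+\cosh\ell)$. Taking square roots,
\begin{equation}
\cosh(t/2)\leq e^{\eps}\cosh(\ell/2)\leq\cosh\left[|\ell|/2+\arccosh(e^{\eps})\right]\,,
\end{equation}
as required.

Finally, the sequence in \eqref{eq:lower} has a Gaussian target and approaches both bounds in \eqref{eq:R1a} at once. Its sources can be given any dimension by appending independent Gaussian components. Letting $a=c\to1$ in \eqref{eq:sym} gives $\arcsinh\sqrt{e^{2\eps}-1}=\arccosh(e^{\eps})$. \QED

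For a jointly Gaussian system $\eps=0$, and the couplings of Lemma~3 are themselves jointly Gaussian. Barrett's theorem is thus recovered even for PIDs defined only on Gaussian systems.

The worst case behaves differently for sources of equal and of unequal strength. For $a=c>0$ and $\eps_Y=\eps_Z\to0$ it is asymptotic to $a\sqrt{2\eps}$, by \eqref{eq:sym}. For fixed $0<a<c$, expanding \eqref{eq:Omega} as $\eps\to0$ gives instead
\begin{equation}
\tfrac12(t-|\ell|)\sim\frac{(\sqrt{\eps_Y}+\kappa\sqrt{\eps_Z})^2}{1-\kappa^2}\,,\qquad\kappa^2:=\frac{a^2(1-c^2)}{c^2(1-a^2)}\,,
\end{equation}
which is of order $\eps$.

As an illustration, let $X$ be standard Gaussian, $Y=X+\xi$ and $Z=2X+\zeta$. Let the noises have unit variance and be independent of $X$, with $\xi$ Gaussian and $\zeta$ logistic. Then $a^2=1/2$, $c^2=4/5$, $\eps_Y=0$ and $\eps_Z=\frac12\log(2\pi^3e/3)-2\approx0.0144$. Result~1 gives $U(X;Y|Z)<0.0046$. Every admissible redundancy therefore lies between $0.341$ and $0.347$ nats.

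\subsection{Multivariate targets and any number of sources}

Define
\begin{equation}
\Psi_m(s):=\inf_{0<\theta<1}\frac12\left[(m-1)\log\left(1+\frac{e^{2s}-1}{\theta}\right)-\log(1-\theta)\right]\,.\label{eq:Psi}
\end{equation}

\stm{Result 2} Let a regular system have a $d$-dimensional target and $m$ sources, with $\eps_i\leq\eps$ for all $i$. Then, for every $k$,
\begin{gather}
-J(\bX)\leq\Un-\UG\leq\eps+d\,\Psi_m(\eps/d)\,,\label{eq:R2a}\\
-D_k\leq L_k-\LG_k\leq d\,\Psi_m(\eps/d)\,.\label{eq:R2b}
\end{gather}
For all $m$, $d$ and $\eps$, both upper bounds are the suprema over such systems, even with a Gaussian target. The lower bound in \eqref{eq:R2b} is attained for every finite value of $D_k$.

\prf We start with the lower bounds. For $K\in\mathcal{K}$ we have $v\trans K^{-1}v=\max_u(2u\trans v-u\trans Ku)$. Restricting $u$ to block $i$ shows that $A\trans K^{-1}A\succeq A_i\trans A_i$. Hence
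\begin{equation}
F(AA\trans,K)=\tfrac12\log\det(I_d+A\trans K^{-1}A)\geq\UG\,.
\end{equation}
Lemma~1 gives the lower bound in \eqref{eq:R2a}, and then \eqref{eq:L} gives that in \eqref{eq:R2b}.

For the upper bounds, take any $B$ allowed in \eqref{eq:UG}. We will show that
\begin{equation}
\Un+J(\bY_k)\leq\tfrac12\log\det(I_d+B^2)+d\,\Psi_m(\eps/d)+\sum_i\eps_i-(m-1)\eps\,.\label{eq:goal}
\end{equation}
Both upper bounds follow on taking the infimum over $B$ and using \eqref{eq:L}.

Append to source $i$ the vector $(B^2-A_i\trans A_i)^{1/2}\bX+\bxi_i$, where $\bxi_i$ is an independent standard Gaussian. This preserves the standard form and $\eps_i$, and cannot decrease $\Un$ or $J(\bY_k)$. It is therefore enough to prove \eqref{eq:goal} for the extended system. Each of its regression matrices satisfies $A_i\trans A_i=B^2$. After rotating the sources we may assume that the first $d$ components of source $i$ are
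\begin{equation}
\bY_i'=B\bX+\bE_i'\,,
\end{equation}
and that the other components have zero regression coefficients. Primes will denote the first $d$ components of a vector and the leading $d\times d$ block of a matrix.

Let $P$ be the $m\times m$ matrix with all entries $1/m$, and put $P^\perp=I_m-P$. For $0<\theta<1$ the matrix
\begin{equation}
K_\theta:=\left[m(1-\theta)P+\frac{m\theta}{m-1}P^\perp\right]\otimes I_d
\end{equation}
is positive definite and has identity diagonal blocks. Apply Lemma~3 with $\bG_1'\oplus\dots\oplus\bG_m'\sim\mathcal{N}(0,K_\theta)$ and all other components of $\bG$ independent. Then
\begin{equation}
\det K=[m(1-\theta)]^d\left[\frac{m\theta}{m-1}\right]^{(m-1)d}\,.\label{eq:detK}
\end{equation}
Put $\bar{\bE}=m^{-1/2}\sum_i\bE_i'$, and define $\bar{\bG}$ and $\bar{\bY}$ in the same way. Each block row of $K_\theta$ sums to $m(1-\theta)I_d$. Therefore $\Ex|\bar{\bG}|^2=md(1-\theta)$, and by \eqref{eq:rep}
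\begin{equation}
\Ex[\bar{\bE}\trans\bar{\bG}]=(1-\theta)\sum_i\tr M_i'\geq md(1-\theta)e^{-\eps/d}\,.
\end{equation}
The last step is the arithmetic--geometric mean inequality, since the diagonal entries of $M_i'$ have product at least $e^{-\eps}$. By Cauchy--Schwarz,
\begin{equation}
\Ex|\bar{\bE}|^2\geq md(1-\theta)e^{-2\eps/d}\,.
\end{equation}

Transform $(\bY_1',\dots,\bY_m')$ by an orthogonal $m\times m$ matrix with first row $m^{-1/2}(1,\dots,1)$. The first output is $\bar{\bY}$, whose covariance is $mB^2+\Sigma(\bar{\bE})\preceq m(B^2+I_d)$. In the other $(m-1)d$ components the term $B\bX$ cancels, and their variances sum to $md-\Ex|\bar{\bE}|^2$. The remaining components of the sources have unit variance. Fischer's inequality and the arithmetic--geometric mean inequality now give
\begin{equation}
\det\Sigma(\Yall)\leq m^d\det(I_d+B^2)\left[\frac{m\left(1-(1-\theta)e^{-2\eps/d}\right)}{m-1}\right]^{(m-1)d}\,.
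\end{equation}
Insert this and \eqref{eq:detK} into \eqref{eq:coupling}, and note that
\begin{equation}
\frac{1-(1-\theta)e^{-2s}}{\theta}=e^{-2s}\left(1+\frac{e^{2s}-1}{\theta}\right)\,.\label{eq:rewrite}
\end{equation}
With $s=\eps/d$, the infimum over $\theta$ gives \eqref{eq:goal}.

We turn to sharpness. For $\eps=0$ we have $\Psi_m(0)=0$, and any Gaussian system gives equality. For $\eps>0$ keep $s=\eps/d$, and in Lemma~2 take
\begin{equation}
A_i=\beta I_d\,,\qquad\Delta=(1-e^{-2s})\frac{m}{m-1}P^\perp\otimes I_d\,,
\end{equation}
so that $N_i=e^{-2s}I_d$. The matrix $AA\trans+\Delta$ is invariant under permutations of the sources, and under signed permutations of the $d$ components applied to all sources at once. By convexity, averaging $N$ over this finite group does not increase $F$. The averaged matrix is $e^{-2s}K_\theta$ for some $\theta\in(0,1)$. Thus
\begin{align}
\Un^*(A,\Delta)&=\inf_{0<\theta<1}\frac d2\left[\log\left(1+\frac{\beta^2e^{2s}}{1-\theta}\right)+(m-1)\log\left(1+\frac{e^{2s}-1}{\theta}\right)\right]\nonumber\\
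&\geq d\log\beta+\eps+d\,\Psi_m(s)\,.
\end{align}
Here $\UG=\IG_k=\frac d2\log(1+\beta^2)$. By Lemma~2, both upper bounds are approached as $\beta\to\infty$.

Lastly, let $V$ be a univariate standard Gaussian that is jointly Gaussian with $\bX$, with $I(\bX;V)$ equal to any prescribed finite value. Let every source except the $k$th equal $V$. Let $Y_k=-V$ if $|V|<b$ and $Y_k=V$ otherwise, with $b$ chosen so that $\Ex[VY_k]=0$. Then $Y_k$ is standard Gaussian, is uncorrelated with $\bX$, and is an invertible function of $V$. So $L_k=0$ and $\LG_k=I(\bX;V)$, while \eqref{eq:MI} gives $D_k=\eps_k=I(\bX;V)$. \QED

For $m=2$ the bracket in \eqref{eq:Psi} is the logarithm of $(e^{2s}-1)/\theta+e^{2s}/(1-\theta)$. By Cauchy--Schwarz this has infimum $(\sqrt{e^{2s}-1}+e^s)^2$, so $\Psi_2(s)=\arccosh(e^s)$. With \eqref{eq:adm} and \eqref{eq:eigen}, every admissible PID on a regular system therefore satisfies the sharp inequality
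\begin{equation}
U(\bX;\bY|\bZ)\leq\frac12\sum_{j=1}^d\max\{0,\log\lambda_j\}+d\arccosh(e^{\eps/d})\,.
\end{equation}
For general $m$, put $y=\theta/(1-\theta)$. The left-hand side of \eqref{eq:rewrite} lies between $1$ and $1+2s/y$, and $0\leq-\log(1-\theta)\leq y$. Optimising over $y$ gives
\begin{equation}
(m-1)\eps\leq d\,\Psi_m(\eps/d)\leq(m-1)\eps+\sqrt{2(m-1)d\,\eps}\,.
\end{equation}
In particular, if every source--target pair has divergence $D_i\leq D$, then
\begin{equation}
|L_k-\LG_k|\leq d\,\Psi_m(D/d)\,.\label{eq:twosided}
\end{equation}
This too is sharp, because the extremal systems have Gaussian targets.

\subsection{The worst case at given covariances}

Result~2 is uniform over covariances. When the covariances are specified, the worst case is again described by the construction of Section~\ref{sec:hidden}.

\stm{Result 3} Fix the matrices $A_i$ and the numbers $\eps_i$. Over all regular systems with these regression matrices and non-Gaussianities,
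\begin{equation}
\sup\Un=\sup_{\Delta\in\mathcal{D}}\Un^*(A,\Delta)\,,\qquad\sup L_k=\sup_{\Delta\in\mathcal{D}}\Un^*(A,\Delta)-\IG_k-\eps_k\,.
\end{equation}

\prf Lemma~2 gives `$\geq$' in both cases. Conversely, given a system, take $M_i$ from Lemma~3 and put $M=\diag(M_1,\dots,M_m)$ and $N_i=M_iM_i\trans$. Let $\mathcal{C}$ be the set of $\Delta\succeq0$ with diagonal blocks $I_{n_i}-N_i$. This is a compact convex subset of $\mathcal{D}$.

Every $N\in\Pi(N_1,\dots,N_m)$ equals $MKM\trans$ for some $K\in\mathcal{K}$, and $\log\det N=\log\det K-2\sum_i\eps_i$. For the corresponding coupling, \eqref{eq:rep} gives $\Sigma(\Yall)=AA\trans+\Delta+N$, where $\Delta=\Sigma(\bW_1\oplus\dots\oplus\bW_m)\in\mathcal{C}$. So \eqref{eq:coupling} and fact (c) give
\begin{equation}
\Un+J(\bY_k)\leq\inf_N\max_{\Delta\in\mathcal{C}}F(AA\trans+\Delta,N)=\max_{\Delta\in\mathcal{C}}\Un^*(A,\Delta)\,.
\end{equation}
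Together with \eqref{eq:L}, this gives `$\leq$'. \QED

\section{Dynamical systems}\label{sec:dyn}

Barrett applied the MMI PID with the present $X_t$ of one variable as the target and the infinite pasts of two variables as the sources. Such sources are not finite-dimensional, but Result~1 can be applied to summaries of them.

Let $X$ be univariate, and let $\bY$ and $\bZ$ be finite or infinite sequences with finite mutual informations with $X$. Let $\hat{\bY}$ and $\hat{\bZ}$ be functions of $\bY$ and $\bZ$ respectively, such that $(X,\hat{\bY},\hat{\bZ})$ is regular with non-Gaussianities at most $\hat\eps$. Then every admissible PID of $(X,\bY,\bZ)$ satisfies
\begin{equation}
0\leq\RMMI-R\leq\arccosh(e^{\hat\eps})+\max\{I(X;\bY|\hat{\bY}),\,I(X;\bZ|\hat{\bZ})\}\,.\label{eq:past}
\end{equation}
To see this, extend any coupling of the summaries by independently drawing $\bY$ given $(X,\hat{\bY})$ and $\bZ$ given $(X,\hat{\bZ})$. By the chain rule,
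\begin{align}
I(X;\bY,\bZ)&\leq I(X;\hat{\bY},\hat{\bZ})+I(X,\hat{\bZ};\bY|\hat{\bY})+I(X,\bY;\bZ|\hat{\bZ})\nonumber\\
&=I(X;\hat{\bY},\hat{\bZ})+I(X;\bY|\hat{\bY})+I(X;\bZ|\hat{\bZ})\,.
\end{align}
Subtracting $I(X;\bZ)$ gives $L_Z\leq\hat L_Z+I(X;\bY|\hat{\bY})$, where $\hat L_Z$ refers to the summaries. (For finite alphabets this step follows from the triangle inequality of \cite{Rauh19}.) The same holds with the sources exchanged, and \eqref{eq:past} follows from \eqref{eq:adm}, \eqref{eq:gap} and Result~1.

Natural summaries are the best linear predictions of $X_t$ from each past, when these are not constant. For a Gaussian process both terms in the bound \eqref{eq:past} then vanish. Otherwise they measure the non-Gaussianity of the predictions and the information that linear prediction discards.

One can also take blocks of $T$ consecutive states as the target and the sources. Suppose that the target process has dimension $d$, that the block system is regular, and that $D_i\leq T\bar D$ for all $i$. Then \eqref{eq:twosided} gives
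\begin{equation}
\frac1T\,|L_k-\LG_k|\leq d\,\Psi_m(\bar D/d)\,.
\end{equation}
The error per time step is thus controlled by the divergence per time step, whatever the length of the block.

\section{Discussion}\label{sec:disc}

\subsection{Summary}

We have replaced the hypothesis of Gaussianity in Barrett's theorem by an optimal error term. On regular systems with a univariate target, all admissible PIDs lie within $\arccosh(e^{\eps})$ of the MMI PID, and the exact worst case at given correlations and non-Gaussianities is $\frac12(t-|\ell|)$. The error can be of order $\sqrt\eps$ for sources of equal strength, and is of order $\eps$ for sources of fixed unequal strength. For multivariate targets and any number of sources we have obtained the optimal upper bounds on union and excluded information. In each case the extreme is a Gaussian system whose target has concealed dimensions.

\subsection{Application to estimation}

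The BROJA PID is unchanged by invertible transformations of the individual variables. Zhao et al.~\cite{Zhao} exploit this by learning transformations that reduce the divergence of each source--target pair from a Gaussian, and then computing the Gaussian PID. Eq.~\eqref{eq:twosided} converts the divergence that remains into a bound on the error of the unique informations. It also shows what such a guarantee costs: for two sources, ensuring a small error $\eta$ from the divergence alone requires $D$ to be at most about $\eta^2/(2d)$. These are statements about distributions. Estimating $D$ from a finite sample is a separate problem, which we have not addressed.

\subsection{Final remarks}

The bounds are sharp for the BROJA PID, and hence for the admissible class as a whole. A particular admissible PID may have a smaller error. Our extremal systems depend on the target in a rapidly oscillating way, so smoothness assumptions might also improve the bounds. The exact results for special non-Gaussian families \cite{GM,Kol} are complementary to ours, since those families can be far from Gaussian or fail to be regular. Finally, we have not treated the Blackwell redundancy of \cite{Kol}, which is not determined by the union information, or the individual redundancy terms for more than two sources.

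\begin{thebibliography}{99}

\bibitem{WB} P.~L. Williams and R.~D. Beer, Nonnegative decomposition of multivariate information, arXiv:1004.2515 (2010).

\bibitem{Harder} M. Harder, C. Salge and D. Polani, Bivariate measure of redundant information, Phys. Rev. E \textbf{87}, 012130 (2013).

\bibitem{GK} V. Griffith and C. Koch, Quantifying synergistic mutual information, in \textit{Guided Self-Organization: Inception} (Springer, 2014), pp.~159--190.

\bibitem{BROJA} N. Bertschinger, J. Rauh, E. Olbrich, J. Jost and N. Ay, Quantifying unique information, Entropy \textbf{16}, 2161 (2014).

\bibitem{Barrett} A.~B. Barrett, Exploration of synergistic and redundant information sharing in static and dynamical Gaussian systems, Phys. Rev. E \textbf{91}, 052802 (2015).

\bibitem{VS} P. Venkatesh and G. Schamberg, Partial information decomposition via deficiency for multivariate Gaussians, IEEE ISIT (2022), arXiv:2105.00769.

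\bibitem{V23} P. Venkatesh et al., Gaussian partial information decomposition: bias correction and application to high-dimensional data, NeurIPS (2023).

\bibitem{Zhao} W. Zhao, A. Balachandran, C. Tian and P.~P. Liang, Partial information decomposition via normalizing flows in latent Gaussian distributions, NeurIPS (2025), arXiv:2510.04417.

\bibitem{Kol} A. Kolchinsky, Redundancy and synergy in multivariate Gaussians via the Blackwell order, arXiv:2610.07360 (2026).

\bibitem{SGP} O. Sheelo, T. Golan and A. Pakman, Gaussian BROJA partial information decomposition in closed form, arXiv:2610.13464 (2026).

\bibitem{GM} C. Goswami and A. Merkley, Analytically deriving partial information decomposition for affine systems of stable and convolution-closed distributions, NeurIPS (2024).

\bibitem{VRM} N. Van Santen, Y. Rosseel and D. Marinazzo, Between Hi-Fi and MMI: the overlap of redundancy and synergy in partial information decomposition, arXiv:2611.08131 (2026).

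\bibitem{Rauh22} J. Rauh, P.~K. Banerjee, E. Olbrich, G. Mont\'ufar and J. Jost, Continuity and additivity properties of information decompositions, arXiv:2204.10982 (2022).

\bibitem{DC} S.~N. Diggavi and T.~M. Cover, The worst additive noise under a covariance constraint, IEEE Trans. Inf. Theory \textbf{47}, 3072 (2001).

\bibitem{Tal} M. Talagrand, Transportation cost for Gaussian and other product measures, Geom. Funct. Anal. \textbf{6}, 587 (1996).

\bibitem{Posner} E.~C. Posner, Random coding strategies for minimum entropy, IEEE Trans. Inf. Theory \textbf{21}, 388 (1975).

\bibitem{Sion} M. Sion, On general minimax theorems, Pacific J. Math. \textbf{8}, 171 (1958).

\bibitem{Ros} M. Rosenblatt, Remarks on a multivariate transformation, Ann. Math. Statist. \textbf{23}, 470 (1952).

\bibitem{BWO} Y. Bai, X. Wu and A. \"Ozg\"ur, Information constrained optimal transport: from Talagrand, to Marton, to Cover, arXiv:2008.10249 (2020).

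\bibitem{AC} E. Aras and T.~A. Courtade, Entropy inequalities and Gaussian comparisons, arXiv:2206.14182 (2022).

\bibitem{Rauh19} J. Rauh, P.~K. Banerjee, E. Olbrich and J. Jost, Unique information and secret key decompositions, IEEE ISIT (2019).

\end{thebibliography}

\end{document}
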